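\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tp}{\intercal}
\newcommand{\Cimp}{C_{\mathrm{Imp}}}
\newcommand{\Creg}{C_{\mathrm{reg}}}

\title{A Short Regret Analysis of Sketched Reward Imputation\\ for Contextual Batched Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SPUIR is an algorithm of Zhang et al.\ for contextual batched bandits that fills in unobserved rewards with its own predictions and compresses each batch by a random sketch. Its regret bound was derived from a confidence bound for an unsketched estimator and an approximation theorem for sketched ridge regression. We give a short proof that needs neither. The drift that imputation adds to a ridge estimator obeys a one-line recursion, and the usual log-determinant potential counts the episodes in which this drift is large. All constants are explicit, and the additive sketching error disappears from the bound. We also remove the conditional independence assumption at the price of a factor of order $\sqrt d$, where $d$ is the dimension, and show that the dependence of our constants on the batch size cannot be improved in general beyond logarithmic factors.
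\end{abstract}

\section{Introduction}

In a contextual batched bandit (CBB), an agent keeps its policy fixed for an episode of $B$ steps and then learns the rewards of the actions it took. \citet{Zhang2023} proposed to train each action's reward model also on the steps where that action was not taken, using the current prediction as the label. They sketch the data to save time, and call the resulting algorithm SPUIR. Their main result (their Theorem~4) bounds its regret over $T$ steps, with $M$ actions in dimension $d$, by
\begin{equation}\label{eq:source}
2\alpha \Creg\sqrt{10M}\,\log(T+1)\,(\sqrt{dT}+dB)+O\big(T\sqrt{\rho_\lambda\varepsilon d}/B\big).
\end{equation}
Here $\alpha$ is the exploration parameter, $\varepsilon$ is the sketching accuracy, and $\rho_\lambda<1$.

The difficulty is that the estimator is trained on its own earlier errors. The original analysis bounds the bias of an unsketched estimator in every episode (their Theorem~2), proves a relative-error guarantee for sketched ridge regression (their Theorem~3), and combines the two. We compare SPUIR with a different object: the ridge estimator that uses \emph{the same sketches and no imputed data}. We do not need the two to be close at all times. It is enough to count the episodes in which they are far apart. Our contributions are the following.

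(1)~We prove \eqref{eq:source} without its second term and with explicit constants (Theorem~\ref{thm:main}). The proof consists of identity \eqref{eq:key} and Appendix~\ref{app:main}. Its only outside inputs are Hoeffding's inequality and the subspace embedding property of the sketch.

(2)~We extend the bound to the ordinary noise model, in which rewards are independent only given the past (Theorem~\ref{thm:adaptive}).

(3)~We show that the constants in \eqref{eq:source} must depend on $B$, at the rate we obtain up to logarithms (Theorem~\ref{thm:lower}).

{\bf Related Work.}
We know of no proof of \eqref{eq:source} other than that of \citet{Zhang2023}. Pseudo-rewards with forgetting were studied in the fully online setting by \citet{Chou2015}, and batched linear UCB by \citet{Han2020}. Using determinant growth to count exceptional rounds is a known device: see \citet{Abbasi2011} and, for batches, \citet{Wang2021}, \citet{Gu2021} and \citet{Chan2021}. What we add is the drift recursion and the observation that the same potential pays for the imputation error. The Hoeffding argument in Lemma~\ref{lem:ridge} follows \citet{Auer2002} and \citet{Chu2011}, and the covariance identity used there is the classical one behind the test of \citet{Hausman1978}.

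\section{Problem Formulation}

Write $[n]=\{1,\dots,n\}$ and $\|\bm x\|_{\bm V}=(\bm x^\tp\bm V\bm x)^{1/2}$. An unmarked norm is Euclidean or spectral. There are $M$ actions and episodes $n=0,1,\dots,N$ of $B$ steps each, and $T=NB$. Episode $0$ is played uniformly at random and is not charged. The contexts $\bm s_{n,b}\in\mathbb R^d$ are arbitrary, with the usual normalization $\|\bm s_{n,b}\|\le1$.\footnote{A bound $s_{\max}$ reduces to this case by dividing the contexts by $s_{\max}$ and $\lambda$ by $s_{\max}^2$, and multiplying each $\bm\theta_A^*$ by $s_{\max}$. This does not change the algorithm.} The reward of action $A$ on context $\bm s$ lies in $[-C_R,C_R]$ and has mean $\langle\bm\theta^*_A,\bm s\rangle$. Put $C_\theta=\max_A\|\bm\theta_A^*\|$. If $A_{n,b}$ is the executed action, the regret is
\[
\Reg(N,B)=\sum_{n\in[N],\,b\in[B]}\max_A\,\langle\bm\theta_A^*-\bm\theta^*_{A_{n,b}},\bm s_{n,b}\rangle .
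\]
\citet{Zhang2023} place the maximum outside the sum, which can only decrease it. They adopt the conditional independence assumption of \citet{Auer2002} and \citet{Chu2011}, which we spell out as follows.

\begin{assumption}\label{as:ind}
For each $n\in[N]$, given the contexts of episodes $0,\dots,n$ and the actions and sketch matrices of episodes $0,\dots,n-1$, the rewards observed before episode $n$ are independent and have the means above.
\end{assumption}

This assumption is an idealization for an adaptive policy. Section~\ref{sec:ext} removes it.

\section{Reward Imputation as a Drift}

{\bf The Algorithm.}
Fix $\lambda>0$, an imputation rate $\gamma\in[0,1]$ and a discount $\eta\in(0,1)$. Each action has its own copy of the quantities below, and we show the action only when needed. The rows of $\bm S_n$ are the contexts of episode $n$ on which the action was executed, and $\bm R_n$ lists their rewards. The remaining contexts of the episode form $\widehat{\bm S}_n$. SPUIR draws fresh sketch matrices $\bm C_n,\widehat{\bm C}_n$ and forms $\bm\Gamma_n=\bm C_n\bm S_n$ and $\widehat{\bm\Gamma}_n=\widehat{\bm C}_n\widehat{\bm S}_n$. Starting from $\bm V_0=\lambda\bm I$, $\bm K_0=\bm 0$ and $\bm p_0=\bm q_0=\bm0$, it computes
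\begin{align*}
\bm W_n&=\bm V_n+\bm K_n, & \bm\theta_n&=\bm W_n^{-1}(\bm p_n+\bm q_n),\\
\bm V_{n+1}&=\bm V_n+\bm\Gamma_n^\tp\bm\Gamma_n, & \bm p_{n+1}&=\bm p_n+\bm\Gamma_n^\tp\bm C_n\bm R_n,\\
\bm K_{n+1}&=\eta\bm K_n+\gamma\widehat{\bm\Gamma}_n^\tp\widehat{\bm\Gamma}_n, & \bm q_{n+1}&=\eta\bm q_n+\gamma\widehat{\bm\Gamma}_n^\tp\widehat{\bm\Gamma}_n\bm\theta_n .
\end{align*}
In the original notation, $\bm V_n=\lambda\bm I+\bm G^n$, $\bm K_n=\gamma\widehat{\bm G}^n$, $\bm q_n=\gamma\hat{\bm p}^n$ and $\bm\theta_n=\tilde{\bm\theta}^n$. On a context $\bm s$ of episode $n\ge1$, SPUIR executes any action that maximizes the \emph{index} $\langle\bm\theta_n,\bm s\rangle+\alpha\|\bm s\|_{\bm W_n^{-1}}$. For the analysis we let it update after episode $N$ too.

{\bf The Sketches.}
Each sketch is a block sparse Johnson--Lindenstrauss transform \citep{Kane2014}. Its $c$ rows are split into $D$ equal blocks. In each column, each block independently receives one entry $\pm D^{-1/2}$, with uniform position and sign. As in \citet{Zhang2023}, we assume throughout that $d<c<B$, that $M=O(\mathrm{poly}(d))$, and that
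\begin{equation}\label{eq:size}
D=\Theta\big(\varepsilon^{-1}\log^3(d/\delta_2)\big),\qquad c=\Omega\big(\varepsilon^{-2}d\,\mathrm{polylog}(d/\delta_2)\big),
\end{equation}
where $\varepsilon\in(0,1)$ and $\delta_2\in(0,0.1]$. The implied constants and the power of the logarithm are those required by the embedding theorem quoted in Appendix~\ref{app:sketch}.

{\bf The Drift Recursion.}
Let $\bm\mu_n=\bm V_n^{-1}\bm p_n$ be the sketched ridge estimator without imputation, and call $\bm u_n=\bm\theta_n-\bm\mu_n$ the \emph{drift}. The equation defining $\bm\theta_n$ can be written in two ways:
\[
\bm V_n\bm u_n=\bm q_n-\bm K_n\bm\theta_n,\qquad \bm W_n\bm u_n=\bm q_n-\bm K_n\bm\mu_n .
\]
The newly imputed rewards are fitted exactly by $\bm\theta_n$, whatever the sketch. Hence the first form gives $\bm q_{n+1}-\bm K_{n+1}\bm\theta_n=\eta\bm V_n\bm u_n$. Substituting this in the second form at time $n+1$ yields
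\begin{equation}\label{eq:key}
\bm W_{n+1}\bm u_{n+1}=(\eta\bm V_n+\bm K_{n+1})\bm u_n+\bm K_{n+1}(\bm\mu_n-\bm\mu_{n+1}).
\end{equation}
So the drift contracts unless real observations move $\bm V_n$ or $\bm\mu_n$. We measure both movements by
\[
t_n=\tr(\bm V_n^{-1}\bm\Gamma_n^\tp\bm\Gamma_n),\qquad \ell_n=\log(\det\bm V_{n+1}/\det\bm V_n).
\]
Since $\det(\bm I+\bm H)\ge1+\tr\bm H\ge1+\|\bm H\|$ for $\bm H\succeq\bm0$, we have
\begin{equation}\label{eq:det}
t_n\le e^{\ell_n}-1,\qquad \bm V_n\preceq\bm V_{n+1}\preceq e^{\ell_n}\bm V_n .
\end{equation}

\section{Theoretical Analysis}

We state three lemmas, on the sketches, the ridge estimator and the drift, and then the regret bound. Appendix~\ref{app:main} proves all four. Fix $\delta_1\in(0,1)$, let $C_\lambda=\max\{1,4/\lambda\}$, and put
\begin{gather*}
\nu=C_R\sqrt{2\log\frac{2MB}{\delta_1}},\qquad
\sigma=\sqrt{\frac{2BD}{c}+\log\frac{6MB}{\delta_2}},\qquad
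\beta=\sqrt\lambda\,C_\theta+\sqrt2\,\sigma\nu,\\
\kappa=\frac{2\gamma B}{\lambda(1-\eta)},\qquad
\tau=\frac{1+\kappa}{1-\eta},\qquad
L=C_\lambda Md\log(T+1).
\end{gather*}
Here $\beta$ is a confidence radius, $\kappa$ bounds the relative weight of the imputed data, $\tau$ is the relaxation time of the drift, and $L$ bounds the total potential.

\begin{lemma}[Sketches]\label{lem:sketch}
There is an event $\mathcal E$ of probability at least $1-N\delta_2$ on which, for every action and $0\le n\le N$,
\[
\|\bm C_n\|\le\sigma,\qquad
\bm\Gamma_n^\tp\bm\Gamma_n\succeq(1-\varepsilon)\bm S_n^\tp\bm S_n,\qquad
\bm K_n\preceq\kappa\bm V_n,\qquad
\sum_{j=0}^N\ell_j\le \frac LM .
\]
\end{lemma}

\begin{lemma}[Ridge Estimator]\label{lem:ridge}
Under Assumption~\ref{as:ind}, on $\mathcal E$ minus an event of probability at most $N\delta_1$, every action, $n\in[N]$ and $b\in[B]$ satisfy
\begin{equation}\label{eq:ridge}
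|\langle\bm\mu_n-\bm\theta^*,\bm s_{n,b}\rangle|\le\beta\|\bm s_{n,b}\|_{\bm V_n^{-1}},\qquad
\|\bm\mu_n-\bm\mu_{n-1}\|_{\bm V_n}\le\beta\sqrt{t_{n-1}} .
\end{equation}
\end{lemma}

\begin{lemma}[Large Drift Is Rare]\label{lem:drift}
Let $r=\beta\sqrt\tau\,\kappa/(1+\kappa)$. If $\mathcal E$ and \eqref{eq:ridge} hold, then for each action at most $4\tau L/M$ episodes $n\in[N]$ have $\|\bm u_n\|_{\bm V_n}>r$.
\end{lemma}

\begin{theorem}[Regret Bound]\label{thm:main}
Suppose that Assumption~\ref{as:ind} holds and $\alpha\ge(1+2\kappa/\sqrt{1-\eta})\beta$. For any sequence of contexts, with probability at least $1-N(\delta_1+\delta_2)$,
\begin{equation}\label{eq:sharp}
\Reg(N,B)\le2\alpha\sqrt{\frac{2TL}{1-\varepsilon}}+2C_R\min\{T,\,5\tau BL\}.
\end{equation}
In particular, take $\omega=\lambda C_\theta+\nu+\gamma^{1/2}\eta^{-1/2}\Cimp$ and $\alpha=\omega C_\alpha$, where
\begin{gather*}
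\Cimp\ge\frac{4B(\lambda C_\theta+\nu)}{\lambda(1-\eta)^{3/2}},\qquad
C_\alpha=\lambda^{-1/2}+\sqrt2\,\sigma,\\
\Creg=2C_\lambda\Big[\frac1{\sqrt{1-\varepsilon}}+\frac{C_R}{\omega}\min\big\{\sqrt{\tau B},\,\tau\sqrt M\big\}\Big].
\end{gather*}
Then, with the same probability,
\begin{equation}\label{eq:final}
\Reg(N,B)\le2\alpha\Creg\sqrt{10M}\,\log(T+1)\,(\sqrt{dT}+dB).
\end{equation}
\end{theorem}

\begin{remark}[Relationship with the Original Statement]
Inequality \eqref{eq:final} is \eqref{eq:source} without the second term. The form of $\alpha$, the sketch size and the probability are the same, and the original hypothesis $T\ge d^2$ is not needed. The original statement gives no values for the three constants.\footnote{Our comparisons are with the main text of \citet{Zhang2023}. We have not consulted its supplement, and do not claim that our values match any given there.} It introduces $\Cimp$ through an upper bound that stays true when $\Cimp$ is enlarged, and Theorem~\ref{thm:main} covers every sufficiently large value. (A smaller value is covered by enlarging $C_\alpha$ so that $\alpha$ is unchanged.) It asks that $C_\alpha$ and $\Creg$ decrease as $1/\varepsilon$ grows. This is visible for $\Creg$. It holds for $C_\alpha$ because \eqref{eq:size} gives $D/c=O(\varepsilon/d)$, and any upper bound may replace $D/c$ in $\sigma$.
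\end{remark}

\begin{remark}[Size of the Constants]
None of the three constants involves $N$. For fixed $\lambda,\eta,C_R,C_\theta$ and $\varepsilon$, we may take $\Cimp$ of order $B$ and $C_\alpha$ of order $1+\sqrt{BD/c}$, up to logarithms. The latter reflects the known inflation of variance under sketching \citep{Wang2018}. If $\gamma\ge1/B$, then $\Creg=O(1)$. For smaller $\gamma$, $\Creg=O(\sqrt M)$. This factor accounts for a real cost of order $MB$: on a constant context, the policy may spend one episode on each of $M-1$ poor actions.
\end{remark}

\section{Extensions of the Analysis}\label{sec:ext}

Two questions remain, and Appendix~\ref{app:ext} proves the answers.\\
\textbf{RQ1 (Independence):} \emph{Is Assumption~\ref{as:ind} needed?}\\
\textbf{RQ2 (Batch Size):} \emph{Could another proof give constants that do not grow with $B$?}

{\bf Adaptively Collected Rewards.}
Assumption~\ref{as:ind} enters only through Lemma~\ref{lem:ridge}, so only that lemma has to change.

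\begin{theorem}[Regret under the Ordinary Noise Model]\label{thm:adaptive}
In place of Assumption~\ref{as:ind}, suppose that the rewards of each episode are independent, with the stated means, given the earlier episodes and the contexts, actions and sketches of the current one. Then Theorem~\ref{thm:main} holds with $\beta$ and $C_\alpha$ multiplied by $2\sqrt{C_\lambda d}$.
\end{theorem}

{\bf Dependence on the Batch Size.}
The answer to RQ2 is negative. A single episode can create a drift of order $\sqrt B$ that lasts for order $B$ episodes.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d=M=2$, $\lambda=1$, $\gamma=\eta=1/2$ and $\varepsilon=0.1$. There is a constant $a_0>0$ with the following property. For every large even $B$ there are a noiseless instance, with $C_R=1$ and $C_\theta=\sqrt2$, and a tie-breaking rule such that, whenever $0\le\alpha\le a_0B$ and $N\le a_0B$, the regret against a fixed action is at least $T-B$ with probability at least $1-N\delta_2$.
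\end{theorem}

Take $N=\lfloor a_0B\rfloor$, $\delta_1=\delta_2=B^{-2}$ and $B/2<c<B$. Then $T$ has order $B^2$, while \eqref{eq:source} is $O(\alpha\Creg B\log B+B)$. Any valid constants therefore satisfy $\alpha\max\{1,\Creg\}=\Omega(B/\log B)$. Ours give $B\,\mathrm{polylog}(B)$. Remark~4 of \citet{Zhang2023} reads a rate $\widetilde O(\sqrt{MdT})$ off \eqref{eq:source} for $B$ of order $\sqrt{T/d}$. That step treats the constants as independent of $B$, so it does not follow from the theorem, and we do not claim it.

\section{Conclusion}

SPUIR is a sketched ridge estimator plus a drift, and only real observations can make the drift grow. One log-determinant potential therefore controls both the delay due to batching and the error due to imputation. This gives the regret bound directly, with no comparison between sketched and unsketched solutions.

\appendix

\section{Proof of the Regret Bound}\label{app:main}

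\subsection{Proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

We use Theorem~9 of \citet{Nelson2013}: if $D=\Theta(\log^3(d/\delta)/\epsilon)$ and $c=\Omega(d\log^8(d/\delta)/\epsilon^2)$, then with probability at least $1-\delta$ the sketch preserves all norms in a fixed subspace of dimension at most $d$ up to a factor $1\pm\epsilon$. Take $\epsilon=\varepsilon/3$ and $\delta=\delta_2/(6M)$, which \eqref{eq:size} allows because $M=O(\mathrm{poly}(d))$. The sketches are fresh, so
\begin{equation}\label{eq:embed}
(1-\varepsilon)\bm S_n^\tp\bm S_n\preceq\bm\Gamma_n^\tp\bm\Gamma_n\preceq(1+\varepsilon)\bm S_n^\tp\bm S_n
\end{equation}
fails with probability at most $\delta$, and so does its analogue with hats.

The number $Z$ of nonzero entries in a row of $\bm C_n$ is binomial with mean at most $BD/c$. Thus $\mathbb Ee^Z\le e^{2BD/c}$ and $\mathbb P(Z>\sigma^2)\le\delta/B$. The squared norm of a matrix is at most its largest absolute column sum times its largest absolute row sum. For $\bm C_n$ this product is the largest $Z$, so $\|\bm C_n\|\le\sigma$ fails with probability at most $\delta$.

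Let $\mathcal E$ be the intersection of these $3M(N+1)\le6MN$ events. On $\mathcal E$, every sketched Gram matrix is at most $2B\bm I$. Summing a geometric series gives $\bm K_n\preceq\kappa\lambda\bm I\preceq\kappa\bm V_n$. Also $\sum_{j=0}^N\ell_j=\log\det(\bm V_{N+1}/\lambda)\le d\log(1+4T/\lambda)\le L/M$. \qed

\subsection{Proof of Lemma~\ref{lem:ridge}}

Fix an action and $n$, and condition as in Assumption~\ref{as:ind}. We may suppose that $\|\bm C_j\|\le\sigma$ for all $j<n$, since otherwise $\mathcal E$ fails. Let $\bm\xi_j=\bm R_j-\bm S_j\bm\theta^*$, and stack $\bm\zeta=[-\sqrt\lambda\,\bm\theta^*;\bm C_0\bm\xi_0;\dots;\bm C_{n-1}\bm\xi_{n-1}]$. For a fixed vector $\bm a$, the constant part of $\bm a^\tp\bm\zeta$ is at most $\sqrt\lambda\,C_\theta\|\bm a\|$ in absolute value, and the coefficients of the noise have norm at most $\sigma\|\bm a\|$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
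\mathbb P\big(|\bm a^\tp\bm\zeta|>\beta\|\bm a\|\big)\le2e^{-\nu^2/C_R^2}\le\delta_1/(2MB).
\end{equation}
We have $\bm\mu_n-\bm\theta^*=\bm P\bm\zeta$ and $\bm\mu_{n-1}-\bm\theta^*=\bm Q\bm\zeta$, where
\[
\bm P=\bm V_n^{-1}[\sqrt\lambda\,\bm I,\bm\Gamma_0^\tp,\dots,\bm\Gamma_{n-1}^\tp],\qquad
\bm Q=\bm V_{n-1}^{-1}[\sqrt\lambda\,\bm I,\bm\Gamma_0^\tp,\dots,\bm\Gamma_{n-2}^\tp,\bm0].
\]
Multiplying out gives $\bm P\bm P^\tp=\bm P\bm Q^\tp=\bm V_n^{-1}$ and $\bm Q\bm Q^\tp=\bm V_{n-1}^{-1}$. The first claim is \eqref{eq:hoeffding} for the $B$ vectors $\bm P^\tp\bm s_{n,b}$. The second follows from \eqref{eq:hoeffding} for the $d$ rows of $\bm V_n^{1/2}(\bm P-\bm Q)$, whose squared norms sum to $\tr\big(\bm V_n(\bm V_{n-1}^{-1}-\bm V_n^{-1})\big)=t_{n-1}$. In all we have used $NM(B+d)\le2NMB$ vectors. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $x_n=\|\bm u_n\|_{\bm V_n}$ and $y_n=\max\{x_n,r\}$. Fix $0\le n<N$ and write $\ell=\ell_n$. Change coordinates so that $\bm V_{n+1}=\bm I$: multiply $\bm u$ and $\bm\mu$ by $\bm V_{n+1}^{1/2}$, and the matrices by $\bm V_{n+1}^{-1/2}$ on both sides. Then $\bm K=\bm K_{n+1}$ has eigenvalues in $[0,\kappa]$, and \eqref{eq:key} reads
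\[
\bm u_{n+1}=(\bm I+\bm K)^{-1}(\eta\bm I+\bm K)\,\bm u_n-\eta(\bm I+\bm K)^{-1}(\bm I-\bm V_n)\,\bm u_n+(\bm I+\bm K)^{-1}\bm K\,(\bm\mu_n-\bm\mu_{n+1}).
\]
The three matrices on the right have norms at most $\frac{\eta+\kappa}{1+\kappa}=1-\frac1\tau$, $\;1-e^{-\ell}\le\ell$, and $\frac\kappa{1+\kappa}$. By \eqref{eq:det} and \eqref{eq:ridge}, in these coordinates $\|\bm u_n\|\le e^{\ell/2}x_n$ and $\|\bm\mu_n-\bm\mu_{n+1}\|\le\beta\sqrt{e^\ell-1}\le\beta e^{\ell/2}\sqrt\ell$. Using $\sqrt{\ell/\tau}\le\frac\ell2+\frac1{2\tau}$, we get
\[
x_{n+1}\le e^{\ell/2}\Big[\Big(1-\frac1\tau+\ell\Big)x_n+r\sqrt{\ell/\tau}\Big]\le y_n\exp\Big(2\ell-\frac1{2\tau}\Big).
\]
If $r=0$, then $x_0=0$ forces every $x_n$ to vanish. Suppose $r>0$. When $x_{n+1}>r$, the display gives $y_{n+1}/y_n\le e^{2\ell_n-1/(2\tau)}$. Otherwise $y_{n+1}/y_n\le1\le e^{2\ell_n}$. If the first case occurs $m$ times, then, since $y_0=r$,
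\[
1\le y_N/y_0\le\exp\big(2L/M-m/(2\tau)\big).
\]
Hence $m\le4\tau L/M$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Assume $\mathcal E$ and \eqref{eq:ridge}. Call an episode $n\in[N]$ \emph{good} if every action has $\|\bm u_n\|_{\bm V_n}\le r$ and $\ell_n\le1$. By Lemmas~\ref{lem:sketch} and~\ref{lem:drift}, at most $4\tau L+L\le5\tau L$ episodes are not good. A step costs at most $2C_R$, which gives the second term of \eqref{eq:sharp}.

For a context $\bm s$ of a good episode and any action, $\bm W_n\preceq(1+\kappa)\bm V_n$ gives
\[
|\langle\bm\theta_n-\bm\theta^*,\bm s\rangle|\le(\beta+r)\|\bm s\|_{\bm V_n^{-1}}
\le\Big(\sqrt{1+\kappa}+\frac\kappa{\sqrt{1-\eta}}\Big)\beta\|\bm s\|_{\bm W_n^{-1}}\le\alpha\|\bm s\|_{\bm W_n^{-1}}.
\]
So the best mean reward is at most the largest index, and the step costs at most $2\alpha\|\bm s\|_{\bm W_n^{-1}}\le2\alpha\|\bm s\|_{\bm V_n^{-1}}$, evaluated at the executed action. For each action, the sum of $\|\bm s\|^2_{\bm V_n^{-1}}$ over its steps in this episode is
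\[
\tr(\bm V_n^{-1}\bm S_n^\tp\bm S_n)\le\frac{t_n}{1-\varepsilon}\le\frac{e^{\ell_n}-1}{1-\varepsilon}\le\frac{2\ell_n}{1-\varepsilon}.
\]
These sums total at most $2L/(1-\varepsilon)$, and Cauchy--Schwarz gives the first term of \eqref{eq:sharp}.

It remains to check the constants. We have $\beta\le C_\alpha(\lambda C_\theta+\nu)$. Since $\gamma\le\sqrt{\gamma/\eta}$, we also have $\omega\ge(1+2\kappa/\sqrt{1-\eta})(\lambda C_\theta+\nu)$. Hence $\alpha=\omega C_\alpha$ is admissible. Let $U=\sqrt{10M}\log(T+1)(\sqrt{dT}+dB)$, and note that $\log(T+1)\ge1$ because $B\ge3$. Then
\[
\sqrt{2TL}\le C_\lambda U,\qquad
\min\{T,5\tau BL\}\le\sqrt{5\tau BLT}\le C_\lambda\sqrt{\tau B}\,U,\qquad
5\tau BL\le2C_\lambda\tau\sqrt M\,U .
\]
Since $\alpha\ge\omega$, these inequalities turn \eqref{eq:sharp} into \eqref{eq:final}. \qed

\section{Proofs of the Extensions}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

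It suffices to prove Lemma~\ref{lem:ridge} with $2\sqrt{C_\lambda d}\,\beta$ in place of $\beta$. We may assume $N\delta_1<1$, so that $T+1\le2B/\delta_1$. Fix an action and $n$. In the quantities below, replace by zero any $\bm C_j$ of norm above $\sigma$. This changes nothing on $\mathcal E$.

We use the method of mixtures, as in \citet{Abbasi2011}. Let $\bm z=(\sigma C_R)^{-1}\sum_{j<n}\bm\Gamma_j^\tp\bm C_j\bm\xi_j$. Hoeffding's lemma, applied one episode at a time, gives $\mathbb E\exp\big(\bm v^\tp\bm z-\frac12\bm v^\tp(\bm V_n-\lambda\bm I)\bm v\big)\le1$ for every $\bm v$. Averaging over $\bm v\sim\mathcal N(\bm0,\bm I/\lambda)$ gives
\[
\mathbb E\Big[\det(\bm V_n/\lambda)^{-1/2}\exp\big(\tfrac12\|\bm z\|^2_{\bm V_n^{-1}}\big)\Big]\le1 .
\]
By Markov's inequality, on $\mathcal E$ minus an event of probability at most $\delta_1/(2M)$, we have $\|\bm z\|^2_{\bm V_n^{-1}}\le L/M+2\log(2M/\delta_1)\le2C_\lambda d\,\nu^2/C_R^2$. As $\bm V_n(\bm\mu_n-\bm\theta^*)=\sigma C_R\bm z-\lambda\bm\theta^*$, it follows that
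\begin{equation}\label{eq:ellipsoid}
\|\bm\mu_n-\bm\theta^*\|_{\bm V_n}\le\sqrt{C_\lambda d}\,\beta .
\end{equation}
This also holds for $n=0$, and it implies the first claim of the lemma.

For the second claim, put $j=n-1$ and write
\[
\bm V_n^{1/2}(\bm\mu_n-\bm\mu_j)=\bm V_n^{-1/2}\bm\Gamma_j^\tp\bm C_j\bm\xi_j-\bm V_n^{-1/2}\bm\Gamma_j^\tp\bm\Gamma_j(\bm\mu_j-\bm\theta^*).
\]
The $d$ rows of $\bm V_n^{-1/2}\bm\Gamma_j^\tp$ are fixed before $\bm\xi_j$ is drawn, and their squared norms sum to at most $t_j$. As in \eqref{eq:hoeffding}, the first term has norm at most $\beta\sqrt{t_j}$, except with probability $d\delta_1/(2MB)\le\delta_1/(2M)$. The second has norm at most $\|\bm\Gamma_j(\bm\mu_j-\bm\theta^*)\|\le\sqrt{t_j}\,\|\bm\mu_j-\bm\theta^*\|_{\bm V_j}$, which \eqref{eq:ellipsoid} controls. A union bound over actions and $n$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

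Work on $\mathcal E$, where \eqref{eq:embed} and its analogue with hats hold. All implied constants are absolute. Let $\bm\theta^*_{A_1}=(1,1)$ and $\bm\theta^*_{A_2}=\bm0$, and let $\bm v=\bm e_1+B^{-1/2}\bm e_2$. The estimate for $A_2$ is always zero, so its index is nonnegative.

All contexts of episode $0$ are zero, so the two indices tie throughout episode $1$. In that episode, half of the contexts equal $\bm e_1/4$ and are given to $A_1$. The other half equal $\bm v/2$ and are given to $A_2$. All later contexts equal $\bm e_2$. It suffices to show that $A_1$ is never executed again.

\emph{Episode $2$.} For each action, $\bm W_2=\bm I+Bw\,\bm e_1\bm e_1^\tp+Bw'\bm v\bm v^\tp$. Up to factors in $[0.9,1.1]$, the pair $(w,w')$ is $(\frac1{32},\frac1{16})$ for $A_1$ and $(\frac1{64},\frac18)$ for $A_2$. Inverting this matrix gives
\[
\|\bm e_2\|_{\bm W_2^{-1}}^{-2}=1+(1/w+1/w')^{-1}+O(1/B).
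\]
Since $0.9/48>1.1/72$, the exploration bonus of $A_1$ is at most that of $A_2$ for large $B$. For $A_1$ we have $\bm p_2=Bw\,\bm e_1$, $\bm q_2=\bm0$ and $\det\bm W_2=\Theta(B)$, so
\[
\bm\theta_2=\frac{Bw}{\det\bm W_2}\big(1+w',\,-\sqrt B\,w'\big)=\big(O(1),\,-\Theta(\sqrt B)\big).
\]
Thus $A_1$ is not executed in episode $2$. Its matrix $\bm V:=\bm V_2$ is $\mathrm{diag}(1+Bw,1)$, and $\bm\mu_2=(O(1),0)$. Hence $\|\bm u_2\|_{\bm V}=O(\sqrt B)$.

\emph{Later episodes.} Suppose that $A_1$ is not executed in episodes $2,\dots,n$. Its $\bm V$ and $\bm\mu$ stay fixed, so for $2\le j\le n$ identity \eqref{eq:key} becomes
\[
\bm\theta_{j+1}-\bm\theta_j=\bm u_{j+1}-\bm u_j=-\tfrac12\bm W_{j+1}^{-1}\bm V\bm u_j .
\]
As $\bm V\preceq\bm W_{j+1}$, the norm $\|\bm u_j\|_{\bm V}$ does not increase. The matrix $\bm W_{j+1}=\bm V+2^{1-j}Bw'\bm v\bm v^\tp+\Theta(B)\,\bm e_2\bm e_2^\tp$ has diagonal entries $\Theta(B)$ and off-diagonal entries $O(\sqrt B)$. Therefore $\bm W_{j+1}^{-1}\bm e_2=(O(B^{-3/2}),O(B^{-1}))$, and
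\[
|\langle\bm\theta_{j+1}-\bm\theta_j,\bm e_2\rangle|\le\|\bm W_{j+1}^{-1}\bm e_2\|_{\bm V}\,\|\bm u_j\|_{\bm V}=O(B^{-1/2}),\qquad
\|\bm e_2\|_{\bm W_{j+1}^{-1}}=O(B^{-1/2}).
\]
The index of $A_1$ in episode $n+1$ is then at most $-\Theta(\sqrt B)+O\big((n+\alpha)B^{-1/2}\big)$. This is negative when $n,\alpha\le a_0B$ and $a_0$ is small enough. By induction, every step of episodes $2,\dots,N$ loses $1$ against $A_1$. No step of episode $1$ gains against $A_1$, so the regret is at least $T-B$. \qed

\end{document}
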